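# Two Point Solutions for Three Independent Binary Classifiers: A Proof by Substitution

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Theorem 2 of *Algebraic Ground Truth Inference for Possibly Independent Binary Classifiers via Data Moments* (Anonymous, n.d.), called "the source" below. The theorem says that the polynomial system of three independent binary classifiers has exactly two solutions, one of which is the ground truth. Section 1 defines the sample statistics and Section 2 contains the proofs. Two small samples are worked out in Section 3, and Section 4 compares the argument with earlier ones.

The idea is to write the system as one polynomial identity and substitute a candidate solution's own coordinates into it. The candidate's side vanishes, and the other side is left in factored form. Nothing has to be eliminated, diagonalized or solved. The identity is taken from Tahmasebi et al. (2018), and substitutions of this kind are used by Xu (2017) and Gu (2022).

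The source leaves two hypotheses unstated: both labels must occur, and each classifier must vote at different rates on the two labels. We show that the solution set is infinite if either fails. The theorem is therefore proved here, over the complex numbers, in every case in which it is true.

## 1. Sample statistics and the polynomial system

### 1.1. Prevalence and marginal accuracies

Each item of a finite sample has true label $\alpha$ or $\beta$. For $i=1,2,3$, let $X_i$ be $1$ on the items where classifier $i$ votes $\alpha$, and $0$ on the rest. Write $\langle\cdot\rangle$ for the average over the sample, and $\langle\cdot\rangle_\alpha$, $\langle\cdot\rangle_\beta$ for the averages over the items of each true label.

Let $p$ be the fraction of items with true label $\alpha$, and put

$$a_i=\langle X_i\rangle_\alpha,\qquad b_i=\langle X_i\rangle_\beta .$$

The *ground truth* is the point $(p,a,b)$. In the source's notation, the prevalence is $\phi_\alpha=p$ and the accuracies are $\phi_{i,\alpha}=a_i$ and $\phi_{i,\beta}=1-b_i$.

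Call the sample *nondegenerate* if $0<p<1$ and $a_i\ne b_i$ for every $i$. The second condition reads $\phi_{i,\alpha}+\phi_{i,\beta}\neq1$.

### 1.2. Error independence on the sample

The classifiers are *independent* if, for every set $S$ of two or three of them,

$$\Big\langle\prod_{i\in S}(X_i-a_i)\Big\rangle_\alpha=0,\qquad \Big\langle\prod_{i\in S}(X_i-b_i)\Big\rangle_\beta=0. \tag{1}$$

Up to sign, these averages are the source's correlation statistics $\Gamma$. When $S$ has one element, (1) holds by the definition of $a_i$ and $b_i$. No condition is imposed on a label that does not occur.

### 1.3. Voting patterns and the variety

For $x\in\{0,1\}^3$, let $f_x$ be the fraction of items with $(X_1,X_2,X_3)=x$. The *independent system* consists of the eight equations

$$f_x=r\prod_{i:\,x_i=1}u_i\prod_{i:\,x_i=0}(1-u_i)\;+\;(1-r)\prod_{i:\,x_i=1}v_i\prod_{i:\,x_i=0}(1-v_i). \tag{2}$$

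The unknowns $(r,u,v)$ stand for $(p,a,b)$. The *variety* is the set of solutions in $\mathbb C^7$.

We collect the observable statistics in one polynomial in $t=(t_1,t_2,t_3)$:

$$F(t)=\big\langle (X_1-t_1)(X_2-t_2)(X_3-t_3)\big\rangle .$$

## 2. Proofs of the theorems

**Theorem 1** *A point $(r,u,v)$ solves the independent system if and only if, identically in $t$,*

$$F(t)=r\prod_{h=1}^3(u_h-t_h)+(1-r)\prod_{h=1}^3(v_h-t_h). \tag{3}$$

*If the classifiers are independent, the ground truth is a solution.*

Both sides of (3) have degree at most one in each $t_h$, so they are identical exactly when they agree on $\{0,1\}^3$. At the corner $t_h=1-x_h$, only the items with voting pattern $x$ contribute to $F$. There (3) is equation (2) with both sides multiplied by the sign $\prod_h(2x_h-1)$. This proves the equivalence.

Next write $X_h-t_h=(X_h-a_h)+(a_h-t_h)$ and average the product over the $\alpha$ items. By (1), only the term $\prod_h(a_h-t_h)$ survives. The $\beta$ items likewise give $\prod_h(b_h-t_h)$. Adding these with weights $p$ and $1-p$ gives (3) for the ground truth. ∎

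**Theorem 2** *For three independent binary classifiers on a nondegenerate sample, the variety consists of exactly two points: the ground truth $(p,a,b)$ and its label swap $(1-p,b,a)$.*

Both points are solutions by Theorem 1, and they differ because $a\neq b$. Let $(r,u,v)$ be any solution. Then

$$p\prod_h(a_h-t_h)+(1-p)\prod_h(b_h-t_h)=r\prod_h(u_h-t_h)+(1-r)\prod_h(v_h-t_h). \tag{4}$$

Let $i,j,k$ be the three indices in any order, and **set $t_i=u_i$ and $t_j=v_j$.** The right side vanishes. Take $t_k=b_k$ and then $t_k=a_k$. Cancelling the nonzero factors $p(a_k-b_k)$ and $(1-p)(b_k-a_k)$ leaves

$$(a_i-u_i)(a_j-v_j)=0,\qquad (b_i-u_i)(b_j-v_j)=0 .$$

Thus, whenever $i\ne j$, one of $u_i,v_j$ equals the corresponding coordinate of $a$, and one equals the corresponding coordinate of $b$. Neither can do both, since $a$ and $b$ differ in every coordinate. The entries of the list

$$u_1,\ v_2,\ u_3,\ v_1,\ u_2,\ v_3$$

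therefore agree alternately with $a$ and with $b$. That is, $(u,v)=(a,b)$ or $(u,v)=(b,a)$. Setting $t=b$ in (4) gives $r=p$ in the first case and $1-r=p$ in the second. ∎

The main theorem is now proved. The next one shows that its hypothesis cannot be weakened.

**Theorem 3** *For three independent binary classifiers on a degenerate sample, the variety is infinite.*

If only the label $\alpha$ occurs, then $F=\prod_h(a_h-t_h)$, so $(1,a,v)$ is a solution for every $v$. The case where only $\beta$ occurs is symmetric.

Otherwise, renumber the classifiers so that $a_3=b_3$. For $r\ne0,1$, put

$$u=\Big(a_1,\ b_2+\frac{p}{r}(a_2-b_2),\ a_3\Big),\qquad v=\Big(a_1+\frac{1-p}{1-r}(b_1-a_1),\ b_2,\ a_3\Big). \tag{5}$$

With $A=a_1-t_1$ and $B=b_2-t_2$, the right side of (3) becomes

$$(a_3-t_3)\big[AB+p(a_2-b_2)A+(1-p)(b_1-a_1)B\big].$$

This does not depend on $r$. At $r=p$ the point is the ground truth, so the expression equals $F$. Hence every $r\neq 0,1$ gives a solution. ∎

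## 3. Worked examples

### 3.1. Computing the two points

Theorem 2 needs no formula for the solutions, but the same substitution supplies the classical ones. Assume its hypotheses, and define the observable moments

$$m_i=\langle X_i\rangle,\qquad C_{ij}=\langle(X_i-m_i)(X_j-m_j)\rangle,\qquad T=\Big\langle\prod_h(X_h-m_h)\Big\rangle .$$

In the variables $y_h=t_h-m_h$,

$$F=T-C_{23}y_1-C_{13}y_2-C_{12}y_3-y_1y_2y_3 .$$

If $(t_i,t_j)$ is $(a_i,b_j)$ or $(b_i,a_j)$, then $F$ vanishes for every $t_k$. Hence

$$y_iy_j=-C_{ij},\qquad C_{jk}y_i+C_{ik}y_j=T. \tag{6}$$

Each $m_h$ lies strictly between $a_h$ and $b_h$, so the first equation shows that every $C_{ij}$ is nonzero. Take $i=1$ and multiply the second equation by $y_1$. It follows that $a_1-m_1$ and $b_1-m_1$ are the two roots of

$$C_{23}\,y^2-T\,y-C_{12}C_{13}=0. \tag{7}$$

The order of the roots is the choice between the two points. The first equation of (6) then gives $a_2,a_3,b_2,b_3$, and $p=(m_1-b_1)/(a_1-b_1)$.

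### 3.2. A balanced sample

Table 1 lists two constructed samples. Both are exactly independent and have $p=1/2$.

| pattern $x$ | Sample I, $\alpha$ | Sample I, $\beta$ | Sample II, $\alpha$ | Sample II, $\beta$ |
|---|---|---|---|---|
| 111 | 8 | 1 | 4 | 1 |
| 110 | 4 | 2 | 4 | 1 |
| 101 | 4 | 2 | 2 | 2 |
| 100 | 2 | 4 | 2 | 2 |
| 011 | 4 | 2 | 2 | 2 |
| 010 | 2 | 4 | 2 | 2 |
| 001 | 2 | 4 | 1 | 4 |
| 000 | 1 | 8 | 1 | 4 |

*Table 1. Number of items with each voting pattern and true label.*

Sample I has $m_i=1/2$, $C_{ij}=1/36$ and $T=0$, so (7) has roots $\pm1/6$. One solution has all $u_i=2/3$ and all $v_i=1/3$, and the other exchanges $u$ and $v$. The two points are distinct although both have $r=1/2$.

### 3.3. A degenerate sample

Sample II has $a=(\tfrac23,\tfrac23,\tfrac12)$ and $b=(\tfrac13,\tfrac13,\tfrac12)$. Taking $r=1/3$ in (5) gives a third solution inside the unit cube:

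$$u=(\tfrac23,\tfrac56,\tfrac12),\qquad v=(\tfrac5{12},\tfrac13,\tfrac12).$$

All eight patterns occur in this sample, and their counts are not all equal. So positivity of the counts, the hypothesis in Theorem 1 of Corrada-Emmanuel et al. (2020), cannot replace nondegeneracy.

## 4. Comparison with earlier proofs

Theorem 2 is a form of a classical result: a two-class latent model with three binary observations is identifiable up to a label swap. We know of four earlier routes to it.

### 4.1. The source, and Corrada-Emmanuel et al. (2020)

These papers, and Corrada-Emmanuel (2023), compute a Gröbner basis. It contains a quadratic for the prevalence and six linear equations that give the accuracies from the prevalence. The source does not print the coefficients, so checking the proof means repeating the computation.

That argument also needs the coefficient of each accuracy to be nonzero. This fails for Sample I, where a single prevalence belongs to two different sets of accuracies. The proof in Section 2 can be checked by hand and needs no separate treatment of $p=1/2$.

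### 4.2. Lazarsfeld and Henry (1968), Pearl and Tarsi (1986), Zwiernik and Smith (2012)

The usual hand proof uses central moments, and Zwiernik and Smith summarize it in their equations (2) and (3). Jaffe et al. (2015) apply the same moments to classifiers. With $e_i=u_i-v_i$, one first derives

$$C_{ij}=r(1-r)e_ie_j,\qquad T=r(1-r)(1-2r)e_1e_2e_3 .$$

One then recognizes $T^2+4C_{12}C_{13}C_{23}$ as a nonzero square and solves for $(1-2r)^2$ and the three $e_i^2$. Finally one determines which signs of the four square roots are compatible, and converts back to $u$ and $v$.

This route counts the solutions by computing them. The proof of Theorem 2 uses none of these steps, and Section 3.1 recovers the formulas afterwards.

### 4.3. Kruskal (1977) and Rhodes (2010)

Theorem 2 also follows from the rank-two case of Kruskal's uniqueness theorem for three-way arrays. Rhodes proves that case in his Lemma 1 and Corollary 2. He shows that two factor matrices of any competing decomposition are invertible, inverts a combination of slices, and compares eigenspaces. The permutations and scalings of the three factors are then matched.

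Section 2 uses no matrices and needs no preliminary facts about the competing solution. Candidates with $r=0$, $r=1$ or $u_i=v_i$ are handled by the same lines as all others.

### 4.4. Tahmasebi, Motahari, and Maddah-Ali (2018), Xu (2017), Gu (2022)

These are the closest works. Up to sign, $F$ is the characteristic polynomial of Tahmasebi et al., and the equivalence in Theorem 1 is essentially their Lemma 1. Their Theorem 3 covers any number of classes, by induction and substitution.

Specialized to two classes, their proof first substitutes a *true* parameter value and then splits according to whether a competing term vanishes. If one does, they apply one-class uniqueness, make two further substitutions to identify a component, cancel it, and apply one-class uniqueness again. If none ever does, another substitution gives a contradiction.

Substituting the *competitor's* values makes both competing terms vanish from the start. This removes the case split, the reduction to one class and the cancellation. Shifts chosen to annihilate one side of an identity are themselves a known tool, used within longer identifiability proofs for structured latent class models by Xu and by Gu. Neither that tool nor the polynomial is claimed as new. The contribution here is the observation that this one substitution forces the six unknown rates to alternate between $a$ and $b$, which settles the theorem.

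## References

Anonymous. Supplement: Algebraic ground truth inference for possibly independent binary classifiers via data moments. Manuscript, n.d.

Corrada-Emmanuel, A. Streaming algorithms for evaluating noisy judges on unlabeled data – binary classification. arXiv:2306.01726, 2023.

Corrada-Emmanuel, A., Pantridge, E., Zahrebelski, E., Chaganti, A., and Simeonov, S. Independence tests without ground truth for noisy learners. arXiv:2010.15662, 2020.

Gu, Y. Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403, 2022.

Jaffe, A., Nadler, B., and Kluger, Y. Estimating the accuracies of multiple classifiers without labeled data. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*, 2015.

Kruskal, J. B. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2):95–138, 1977.

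Lazarsfeld, P. F. and Henry, N. W. *Latent Structure Analysis*. Houghton Mifflin, 1968.

Pearl, J. and Tarsi, M. Structuring causal trees. *Journal of Complexity*, 2(1):60–77, 1986.

Rhodes, J. A. A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 432(7):1818–1824, 2010. arXiv:0901.1796.

Tahmasebi, B., Motahari, S. A., and Maddah-Ali, M. A. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.

Xu, G. Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45(2):675–707, 2017.

Zwiernik, P. and Smith, J. Q. Tree cumulants and the geometry of binary tree models. *Bernoulli*, 18(1):290–321, 2012.
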